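# Tradeoff directions and tangents to the Pareto set. A dichotomy for ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Every tradeoff direction of a closed convex set in a finite-dimensional space is tangent to its Pareto set. We ask where the converse holds, and show that the closed convex pointed ordering cone decides between two extremes. Suppose that the dual of each face of the cone, taken in the span of that face, has at most countably many extreme rays. Then the converse holds on an open dense part of the Pareto set of every closed convex set. For any other cone, such as the ice-cream cone in $R^3$, there is a compact convex set for which it fails at every efficient point.

**Key words:** tradeoff directions, proper efficiency, tangent cones, extreme rays, Baire category

## 1 Introduction

Tradeoff directions were introduced by Henig and Buchanan [6] and extended to nonconvex problems in [8]. Bednarczuk [2, Th. 3.2] proved that, for closed convex sets and cones with a compact base, they are tangent to the Pareto set. The sufficient condition in [2, Th. 3.5] is much stronger than tangency: it requires proper efficiency along every sequence representing the direction. Our question is whether tangency alone is sufficient at most efficient points, or at least at one. We determine, in finite dimensions, all ordering cones for which this is always so (Theorems 3.1 and 3.2).

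The same condition on the cone settles two further questions (Corollary 3.1). The first is whether the properly efficient points, which are dense by the Arrow–Barankin–Blackwell theorem [1], [5], are also typical in the sense of Baire category. The second is whether the Pareto set is a manifold anywhere.

Related tangent formulas are known in sensitivity analysis under a condition on the normal cone at the given point, see Tanino [12]. The manifold structures in [4], [7] concern the nonnegative orthant and smooth problems satisfying rank or genericity conditions. Here nothing is required of the set beyond closedness and convexity.

Throughout, $Y$ is a finite-dimensional Euclidean space with closed unit ball $B$, and $\Omega\subset Y$ is a closed convex pointed cone, possibly without interior points. Its dual cone
$$\Omega^*=\{\lambda\mid\langle\lambda,\omega\rangle\ge0\ \text{ for all }\omega\in\Omega\}$$
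has nonempty interior. For $A\subset Y$, the Pareto set is
$$P(A)=\{y\in A\mid A\cap(y+\Omega)=\{y\}\}.$$
A point is *properly efficient*, $y\in GP(A)$, if it is efficient with respect to some convex cone whose interior contains $\Omega\setminus\{0\}$. We write $T_S(y)$ for the Bouligand tangent cone of a set $S$, and $N_A(y)$ for the outward normal cone of a convex set $A$. We use the standard results of convex analysis [11] freely.

**Definition 1.1** ([6], [2]) *The* tradeoff directions *and the* proper tradeoff directions *of $A$ at $y$ are the elements of $PT_A(y)=P(T_A(y))$ and $GPT_A(y)=GP(T_A(y))$, respectively.*

## 2 Basic facts and definitions

For a closed convex set $A$ and $y\in A$, Theorems 2.1 and 2.2 of [2] and separation give
$$y\in GP(A)\iff PT_A(y)\ne\emptyset\iff T_A(y)\cap\Omega=\{0\}\iff N_A(y)\cap\operatorname{int}\Omega^*\neq\emptyset. \tag{1}$$

**Lemma 2.1** *Let $A$ be closed and convex, and $y\in P(A)$. For $\varepsilon>0$ put*
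$$S_\varepsilon=y+\varepsilon B+\Omega,\qquad A_\varepsilon=A\cap S_\varepsilon,\qquad U_\varepsilon=P(A)\cap\operatorname{int}S_\varepsilon .$$

*(i) For each $a\in A$ the set $P(A)\cap(a+\Omega)$ is nonempty.*

*(ii) $P(A)$ is a $G_\delta$ set, hence a Baire space.*

*(iii) The sets $A_\varepsilon$ are compact and their diameters tend to $0$ as $\varepsilon\downarrow0$. Moreover $P(A_\varepsilon)=P(A)\cap S_\varepsilon$, and $U_\varepsilon$ is open and dense in $P(A_\varepsilon)$.*

*(iv)* ([2, Th. 3.2]) $PT_A(y)\subset T_{P(A)}(y)$.

**Proof.** As $y$ is efficient, the recession cone of $A$ meets $\Omega$ only at $0$. Thus $A\cap(a+\Omega)$ and $A_\varepsilon$ are compact.

(i). Maximize an element of $\operatorname{int}\Omega^*$ over $A\cap(a+\Omega)$.

(ii). $A\setminus P(A)$ is the union of the closed sets $A\cap(A-\{\omega\in\Omega\mid 1/k\le\|\omega\|\le k\})$, $k\ge1$.

(iii). The compact sets $A_\varepsilon$ decrease to $\{y\}$. The formula for $P(A_\varepsilon)$ follows from $S_\varepsilon+\Omega=S_\varepsilon$. Let $z\in P(A_\varepsilon)$ and $0<t<1$. The point $(1-t)z+ty\in\operatorname{int}S_\varepsilon$ is dominated, by (i), by some $z_t\in U_\varepsilon$. As $t\downarrow0$, all cluster points of $z_t$ lie in $A\cap(z+\Omega)=\{z\}$.

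(iv). Let $d=\lim(a_k-y)/t_k\in PT_A(y)$, where $a_k\in A$ and $t_k\downarrow0$. Take $y_k\in P(A)\cap(a_k+\Omega)$ and, by (1), $\lambda\in N_A(y)\cap\operatorname{int}\Omega^*$. For some $c>0$,
$$c\|y_k-a_k\|\le\langle\lambda,y_k-a_k\rangle\le\langle\lambda,y-a_k\rangle=O(t_k).$$
So $(y_k-y)/t_k$ is bounded, and its cluster points lie in $T_A(y)\cap(d+\Omega)=\{d\}$. □

The inclusion in (iv) can be strict even at a properly efficient point.

**Example 2.1** Let $\Omega=R^3_+$, and let $A$ be the convex hull of the curves
$$\gamma(t)=(t,-t-t^2,0),\qquad \eta(t)=(t,-t-2t^2,t),\qquad 0\le t\le1.$$
We have $(1,3,1)\in N_A(0)$ and $(1+2t,1,t/2)\in N_A(\gamma(t))$, so all points $\gamma(t)$ are properly efficient. The direction $\gamma'(0)=(1,-1,0)$ is therefore tangent to $P(A)$ at $0$. It is dominated by $\eta'(0)=(1,-1,1)\in T_A(0)$.

**Definition 2.1** *A point of $P(A)$ is* regular *if it has an open neighbourhood $U$ in $P(A)$ such that*

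*(R1) $T_{P(A)}(z)=PT_A(z)=GPT_A(z)$ for all $z\in U$;*

*(R2) in suitable linear coordinates $Y=R^k\times R^m$, the set $U$ is the graph of a map with concave components, defined on an open convex subset of $R^k$.*

The regular points form an open subset of $P(A)$. By (1) they are properly efficient.

**Definition 2.2** *The cone $\Omega$ is* of countable type *if for every face $\Gamma$ of $\Omega$, including $\Omega$ itself, the dual cone of $\Gamma$ in $\operatorname{span}\Gamma$ has at most countably many extreme rays.*

This property passes to faces and does not depend on the ambient space.

**Example 2.2** (a) Polyhedral cones are of countable type. So is the nonpolyhedral cone in $R^3$ whose dual is generated by $(0,0,1)$ and $(1/j,1/j^2,1)$, $j\ge1$.

(b) A semialgebraic cone is of countable type only if it is polyhedral, because a countable semialgebraic set is finite. This excludes the ice-cream cones in dimensions at least $3$ and the cones of positive semidefinite matrices of order at least $2$.

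(c) Proper faces cannot be left out of the definition. Let $\Omega^*\subset R^4$ be generated by $(0,0,0,1)$ and $(2^{-j}\cos j,\,2^{-j}\sin j,\,2^{-j},\,1)$, $j\geq 0$. It has countably many extreme rays, but the face $\Omega\cap\{y_4=0\}$ is an ice-cream cone.

## 3 Main results

We treat cones of countable type first. The proof goes by induction on the dimension: we project the problem onto one in which all efficient points are proper, and then study the fibres. The first two lemmas hold for every $\Omega$.

Let $A$ be compact and convex, let $p$ be the orthogonal projection onto a subspace $L$, and let $\lambda\in L^\perp$. The function
$$g^A_\lambda(x)=\max\{\langle\lambda,a\rangle\mid a\in A,\ pa=x\},\qquad x\in p(A),$$
is concave. Denoting its superdifferential in $L$ by $\partial g^A_\lambda$, we have for $a\in A$ and $\ell\in L$
$$\lambda-\ell\in N_A(a)\iff\langle\lambda,a\rangle=g^A_\lambda(pa)\ \text{ and }\ \ell\in\partial g^A_\lambda(pa). \tag{2}$$

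**Definition 3.1** *Let $X$ be a nonempty open convex subset of $L$. A map $s:X\to P(A)$ is a* chart *of $A$ if $p\circ s$ is the identity, $s(X)$ is open in $P(A)$, and there are $\rho>0$ and a finite nonempty set $\Lambda$ spanning $L^\perp$ such that for each $\lambda\in\Lambda$*
$$\lambda+\rho B\subset\operatorname{int}\Omega^*,\qquad \langle\lambda,s(\cdot)\rangle=g^A_\lambda\ \text{ on }X,\qquad g^A_\lambda\text{ is }\tfrac\rho8\text{-Lipschitz on }X.$$

A chart is a Lipschitz homeomorphism onto its image and has one-sided directional derivatives.

We shall use Fort's theorem [3]: an upper semicontinuous multifunction between metric spaces, with nonempty compact values, is lower semicontinuous outside a meagre set.

**Lemma 3.1** *Let $A$ be compact and convex.*

*(i) All points in the image of a chart are regular.*

*(ii) The points of $GP(A)$ which lie in the image of no chart form a meagre subset of $P(A)$.*

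**Proof.** (i). A basis of $L^\perp$ chosen from $\Lambda$ gives (R2). At $z=s(x)$ we have
$$T_{P(A)}(z)=\{s'(x;v)\mid v\in L\}.$$
Fix $v\in L$ and $\lambda\in\Lambda$, and choose $\ell\in\partial g^A_\lambda(x)$ with $\langle\ell,v\rangle=(g^A_\lambda)'(x;v)$. By (2), $\nu=\lambda-\ell$ belongs to $N_A(z)\cap\operatorname{int}\Omega^*$, and $\langle\nu,s'(x;v)\rangle=0$. Thus $s'(x;v)$ maximizes $\nu$ over $T_A(z)$, and it belongs to $GPT_A(z)$ by (1). Together with Lemma 2.1 (iv) this gives (R1).

(ii). The multifunction $y\mapsto N_A(y)\cap B$ is upper semicontinuous on $P(A)$. By Fort's theorem it suffices to build a chart around each $y_0\in GP(A)$ at which it is lower semicontinuous.

Put $N_0=N_A(y_0)$, $L=N_0^\perp$ and $x_0=py_0$. By (1) we can choose a finite nonempty set $\Lambda\subset\operatorname{ri}N_0\cap\operatorname{int}\Omega^*$ spanning $L^\perp$, and $\rho>0$ with $\Lambda+\rho B\subset\operatorname{int}\Omega^*$. Since $N_0\cap L=\{0\}$, the point $x_0$ is interior to $p(A)$ in $L$. By (2), $\partial g^A_\lambda(x_0)=\{0\}$ for $\lambda\in\Lambda$. Hence all these functions are $\rho/8$-Lipschitz on an open ball $X$ centred at $x_0$.

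Each $\lambda\in\Lambda$ is interior, in $L^\perp$, to the convex hull of finitely many points of $N_0$. By lower semicontinuity there is an open neighbourhood $U$ of $y_0$ in $P(A)$ such that, for $y\in U$, the projection of $N_A(y)$ onto $L^\perp$ contains $\Lambda$. By (2),
$$\langle\lambda,y\rangle=g^A_\lambda(py)\qquad(y\in U,\ \lambda\in\Lambda).$$
In particular, $p$ is injective on $U$.

Fix $\lambda\in\Lambda$. For $x\in X$, let $s(x)$ be a point at which the maximum defining $g^A_\lambda(x)$ is attained. By (1) and (2), $s(x)\in GP(A)$. The only such point for $x_0$ is $y_0$: if $\langle\lambda,a-y_0\rangle=0$ with $a\in A$, then $a-y_0\in L$, because $\lambda\in\operatorname{ri}N_0$. By compactness of $A$ and continuity of $g^A_\lambda$, we get $s(x)\to y_0$ as $x\to x_0$. After shrinking $X$ we have $s(X)=U\cap p^{-1}(X)$, and $s$ is a chart. □

In the next lemma $\pi$ is the orthogonal projection onto a subspace $V$. Subsets of $V$ are ordered by a closed convex pointed cone $K\subset V$ with $\pi\Omega\subset K$. For every compact convex $A\subset Y$,
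$$P(\pi A)\subset\pi P(A). \tag{3}$$
Indeed, if $\pi a$ is efficient and $y\in P(A)\cap(a+\Omega)$, then $\pi y=\pi a$.

**Lemma 3.2** *Let $A$ be compact and convex with $\pi P(A)\subset P(\pi A)$. Let $s$ be a chart of $\pi A$ with image $W$. Put $Q=P(A)\cap\pi^{-1}(W)$ and $A^u=A\cap\pi^{-1}(u)$.*

*(i) The map $\pi:Q\to W$ is open and onto.*

*(ii) For $u\in W$ we have $P(A^u)=P(A)\cap A^u$ and $GP(A^u)\subset GP(A)$.*

*(iii) If $GP(A)$ is meagre in $P(A)$, then $GP(A^u)$ is meagre in $P(A^u)$ for some $u\in W$.*

**Proof.** Let $y\in Q$, $u=\pi y=s(x_0)$, $v\in T_A(y)\cap\ker\pi$ and $\delta>0$. Put
$$C_h=A\cap(y+hv+h\delta B+\Omega).$$
Then $P(C_h)\subset P(A)$, and the sets $C_h$ shrink to $y$ as $h\downarrow0$ by Lemma 2.1 (iii). We first show that
$$\pi P(C_h)\ \text{ contains a neighbourhood of }u\text{ in }W\text{ for all small }h>0. \tag{4}$$

Let $L,p,X,\Lambda,\rho$ be the data of the chart. Fix $\lambda\in\Lambda$, and put $g=g^{\pi A}_\lambda$ and $\kappa=\rho/8$. Write $X_r$ for the closed ball in $L$ of radius $r$ centred at $x_0$, and fix $R>0$ with $X_R\subset X$. For $x\in X_R$ choose $b_x\in A$ with $\pi b_x=s(x)$. Since $A$ is convex, there are $a_h\in A$ with $a_h=y+hv+o(h)$.

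Let $M>\operatorname{diam}A$ and $t=h\delta/(2M)$. For small $h$, all the points
$$c_x=(1-t)a_h+tb_x,\qquad x\in X_R,$$
belong to $C_h$. As $\pi a_h=u+o(h)$, the points $p\pi c_x$ fill a ball in $L$ of radius $tR$ with centre $x_0+o(h)$. Moreover, uniformly in $x$,
$$\langle\lambda,\pi c_x\rangle\ge g(x_0)-\kappa tR-o(h).$$
Hence, for small $h$, the function $g_h=g_\lambda^{\pi C_h}$ is defined on $X_{tR/2}$ and satisfies there
$$g(x_0)-\tfrac32\kappa tR\le g_h\le g\le g(x_0)+\tfrac12\kappa tR .$$
Its supergradients at points $x\in X_{tR/4}$ therefore have norm at most $8\kappa=\rho$. For such $x$, let $u'\in\pi C_h$ attain the maximum defining $g_h(x)$. By (1), (2) and (3),
$$u'\in P(\pi C_h)\subset\pi P(C_h)\subset\pi P(A)\subset P(\pi A).$$
For small $h$ all these points $u'$ are so close to $u$ that they lie in $W$, and then $u'=s(x)$. Thus $s(X_{tR/4})\subset\pi P(C_h)$, which proves (4).

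(i). Surjectivity follows from (3), and openness from (4) with $v=0$.

(ii). Since $u$ is efficient, any point of $A$ dominating a point of $A^u$ lies in $A^u$. This gives the first formula.

Let $y\in GP(A^u)$, and take $\mu\in N_{A^u}(y)\cap\operatorname{int}\Omega^*$. Let $v\in T_A(y)\cap\Omega$. As $u\in GP(\pi A)$ by Lemma 3.1 (i), we have $\pi v\in T_{\pi A}(u)\cap K=\{0\}$. By (4), for each $\delta>0$ and small $h$ there is a point $a\in A^u\cap C_h$. Then
$$0\ge\langle\mu,a-y\rangle\ge h(\langle\mu,v\rangle-\delta\|\mu\|).$$
Letting $\delta\downarrow 0$ gives $\langle\mu,v\rangle\le0$, so $v=0$. By (1), $y\in GP(A)$.

(iii). We follow the proof of the Kuratowski–Ulam theorem [9]. Cover $GP(A)$ by closed nowhere dense subsets $Z_j$ of $P(A)$, $j\ge1$, and let $(O_i)$ be a countable base of $Q$. By (i), $\pi(O_i\setminus Z_j)$ is open and dense in the open set $\pi(O_i)$. So the sets $\pi(O_i)\setminus\pi(O_i\setminus Z_j)$ are nowhere dense in $W$. Choose $u\in W$ outside all of them.

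Whenever $O_i$ meets $P(A^u)$, so does $O_i\setminus Z_j$. Thus each $Z_j\cap P(A^u)$ is nowhere dense in $P(A^u)$. By (ii) these sets cover $GP(A^u)$. □

**Theorem 3.1** *Let $\Omega$ be of countable type and let $A\subset Y$ be closed and convex. Then the regular points form an open dense subset of $P(A)$. In particular, on this subset every direction tangent to $P(A)$ is a proper tradeoff direction.*

**Proof.** We first prove, by induction on $\dim Y$, that
$$GP(A)\text{ is not meagre in }P(A)\text{ whenever }A\text{ is nonempty, compact and convex.} \tag{5}$$
This is clear for $\dim Y=0$. Let $\dim Y>0$ and suppose that (5) fails for $A$. We shall find $V\ne\{0\}$ and $K$ as in Lemma 3.2, and a nonempty compact convex set $A'$, such that

- (a) $GP(A')$ is meagre in $P(A')$,
- (b) $\pi P(A')\subset GP(\pi A')$,
- (c) $\Omega\cap V^\perp$ is a face of $\Omega$.

If $\operatorname{int}\Omega=\emptyset$, take $V=\Omega^\perp$, $K=\{0\}$ and $A'=A$.

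Let $\operatorname{int}\Omega\ne\emptyset$. Then $\Omega^*$ is pointed and has at most countably many extreme rays. Each of its faces is the smallest face containing some finite set of extreme rays, so it has at most countably many faces. For a nonzero face $F$ of $\Omega^*$, the set
$$Z_F=\{y\in P(A)\mid N_A(y)\cap F\ne\{0\}\}$$
is closed in $P(A)$. By separation, $Z_{\Omega^*}=P(A)$. Choose $F$ of least dimension such that $Z_F$ has nonempty interior in $P(A)$.

Let $Z'$ be the set of efficient points having a nonzero normal in the relative boundary of $F$. It is closed in $P(A)$. It is also the union of the countably many nowhere dense sets $Z_{F'}$, where $F'$ runs over the nonzero proper faces of $F$. By Baire's theorem it is nowhere dense. Hence Lemma 2.1 (iii), applied at a suitable point, gives a set $A'=A_\varepsilon$ with
$$P(A')\subset Z_F\setminus Z'.$$
The sets $GP(A')$ and $GP(A)$ agree on $U_\varepsilon$, which is open in $P(A)$ and open and dense in $P(A')$. This gives (a).

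Put $V=\operatorname{span}F$, and let $K$ be the dual cone of $F$ in $V$. Then $K$ is pointed, $\pi\Omega\subset K$, and (c) holds. Every $z\in P(A')$ has a normal in $\operatorname{ri}F$, which is the interior in $V$ of the dual cone of $K$. This vector is also normal to $\pi A'$ at $\pi z$, so (b) follows from (1).

In both cases, (3) and (b) show that all efficient points of $\pi A'$ are proper. By Lemma 3.1 (ii) and Baire's theorem, $\pi A'$ has a chart. By Lemma 3.2 (iii), some fibre of $A'$ violates (5). A translate of this fibre lies in $V^\perp$. By (1), its efficient and properly efficient points are those defined by the cone $\Omega\cap V^\perp$, which is of countable type by (c). Since $\dim V^\perp<\dim Y$, this contradicts the induction hypothesis. Thus (5) holds.

Now let $A$ be closed and convex, $y\in P(A)$ and $\varepsilon>0$. By (5) and Lemma 3.1 (ii), $A_\varepsilon$ has a chart. Its image meets the dense set $U_\varepsilon$ at a point $z$, which is regular for $A_\varepsilon$. Near $z$ we have $A_\varepsilon=A$ and $P(A_\varepsilon)=P(A)$, so $z$ is regular for $A$. Since $A_\varepsilon$ shrinks to $y$, the regular points are dense. □

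For the remaining cones we construct a tree-like Pareto set with short branches attached everywhere. Two more lemmas are needed. The first uses continuous approximation by properly efficient points, an idea going back to Peleg [10].

**Lemma 3.3** *Let $A$ be compact and convex. If $y\in P(A)$ has an open neighbourhood in $P(A)$ homeomorphic to some $R^k$, then $y\in GP(A)$.*

**Proof.** Choose $w$ with $w-A\subset\operatorname{int}\Omega^*$. For $z\in P(A)$, let $r_j(z)$ be the unique minimizer over $a\in A$ of
$$\|a-w\|^2+j\operatorname{dist}^2(a-z,\Omega).$$
The map $r_j$ is continuous. The optimality condition gives a normal at $a=r_j(z)$ belonging to $w-a+\Omega^*$, so $r_j(z)\in GP(A)$. Also
$$\operatorname{dist}^2(r_j(z)-z,\Omega)\le\|z-w\|^2/j.$$
If $z_j\to z$ in $P(A)$, all cluster points of $r_j(z_j)$ therefore lie in $A\cap(z+\Omega)=\{z\}$. So $r_j$ tends to the identity uniformly on compact subsets of $P(A)$.

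Identify the neighbourhood with $R^k$ and $y$ with $0$. For large $j$, the map $x\mapsto x-r_j(x)$ sends the closed unit ball into itself. By Brouwer's theorem it has a fixed point $x$, and then $y=r_j(x)\in GP(A)$. □

Below, "dyadic" means a dyadic rational in $(0,1)$.

**Lemma 3.4** *Let $\|e\|=1$ and let $D$ be a compact convex subset of the hyperplane $\langle\cdot,e\rangle=1$. Let $O$ be a relatively open subset of $D$ containing uncountably many extreme points of $D$, and let $\sigma>0$. Then there are a unit vector $v\perp e$, a number $\alpha$ with $\min_D\langle\cdot,v\rangle<\alpha<\beta:=\max_D\langle\cdot,v\rangle$, and a continuous nondecreasing function $\phi$, equal to $0$ on $(-\infty,\alpha]$ and to $1$ on $[\beta,\infty)$, such that*

*(i) the cap $H=\{\lambda\in D\mid\langle\lambda,v\rangle\ge\alpha\}$ lies in $O$, and $\beta-\alpha\le\operatorname{diam}H\le\sigma$;*

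*(ii) for each dyadic $r$, the set $\{\lambda\in D\mid\phi(\langle\lambda,v\rangle)=r\}$ contains a relatively open subset of $D$ with uncountably many extreme points of $D$.*

**Proof.** There is an extreme point $\xi\in O$ all of whose neighbourhoods contain uncountably many extreme points. Take a relatively open set $O'\ne D$ of diameter at most $\sigma$ with $\xi\in O'\subset O$. As $\xi$ is extreme, it does not belong to the compact set $\operatorname{conv}(D\setminus O')$. Hence
$$\langle\xi,v\rangle>\alpha>\max_{D\setminus O'}\langle\cdot,v\rangle$$
for some $\alpha$ and some unit vector $v\perp e$. These inequalities imply (i), and they persist for all nearby unit vectors in $e^\perp$.

Choose a basis of $e^\perp$ among these vectors. Points of $D$ are determined by their scalar products with this basis. So one basis vector, which we take as $v$, has an uncountable set $Z\subset(\alpha,\beta)$ of values at extreme points near $\xi$.

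An open interval containing uncountably many points of $Z$ has three disjoint open subintervals with the same property. Apply this to $(\alpha,\beta)$, call the middle interval $I_{1/2}$, and repeat in the left and right ones. We obtain disjoint open intervals $I_r$, ordered like the dyadics $r$, each containing uncountably many points of $Z$. Put
$$\phi(t)=\sup(\{0\}\cup\{r\mid I_r\cap(-\infty,t]\ne\emptyset\}).$$
This function is nondecreasing and equals $r$ on $I_r$, which gives (ii). Its range is dense in $[0,1]$, so it is continuous. □

**Theorem 3.2** *Suppose that $\Omega$ is not of countable type. Then there is a nonempty compact convex set $A\subset Y$, with $P(A)$ compact, such that*

*(i) $T_{P(A)}(y)\ne PT_A(y)$ at every $y\in P(A)$; at each $y\in GP(A)$ the cone $T_{P(A)}(y)$ even contains a nonzero element of $-\Omega$;*

*(ii) $GP(A)$ is meagre in $P(A)$, so a typical efficient point has no tradeoff directions;*

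*(iii) no nonempty open subset of $P(A)$ is a topological manifold.*

**Proof.** Let $\Gamma$ be a face violating Definition 2.2. Since $\Omega\cap\operatorname{span}\Gamma=\Gamma$, we may replace $Y$ by $\operatorname{span}\Gamma$ and $\Omega$ by $\Gamma$. Fix a unit vector $e\in\operatorname{int}\Omega$. The compact convex set
$$D=\{\lambda\in\Omega^*\mid\langle\lambda,e\rangle=1\}$$
then has uncountably many extreme points.

*The caps.* An *index* is a finite, possibly empty, sequence $j$ of dyadics. The *level* of a dyadic is $m$ if it is an odd multiple of $2^{-m}$. Let $|j|$ be the sum of the levels of the terms of $j$. Only finitely many indices have a given value of $|j|$.

We apply Lemma 3.4 recursively, with $\sigma=2^{-|j|}$, to obtain $v_j,\alpha_j,\beta_j,\phi_j,H_j$. For the empty index we take $O=D$. For the index $(j,r)$ we take the open set provided by part (ii) for $j$ and $r$. Put $\psi_j(\lambda)=\phi_j(\langle\lambda,v_j\rangle)$ for $\lambda\in D$. Then
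$$H_{(j,r)}\subset\{\psi_j=r\}\subset\{\psi_j>0\}\subset H_j. \tag{6}$$
Consequently $H_i\cap H_j=\emptyset$ unless one of the indices $i,j$ extends the other. Call $j$ *active* at $\lambda$ if $\psi_j(\lambda)>0$. The indices active at $\lambda$ are the initial segments of one finite or infinite sequence, or there are none.

*The set $A$.* Define $c_j:[0,1]\to Y$ by
$$c_j(\phi_j(\tau))=\int_{-\infty}^{\tau}(v_j-te)\,d\phi_j(t).$$
These maps are well defined, vanish at $0$, and are Lipschitz with the common constant $M=1+\max_{\lambda\in D}\|\lambda\|$. The vector $w_j=c_j(1)$ satisfies
$$1\le\|w_j\|\le M,\qquad\langle\lambda,w_j\rangle\le\beta_j-\alpha_j\le2^{-|j|}\quad(\lambda\in D). \tag{7}$$
Put $\varepsilon_j=2^{-|j|/2}$ and
$$q(\lambda)=\sum_j\varepsilon_jc_j(\psi_j(\lambda)),\qquad A=\operatorname{conv}q(D).$$
At each $\lambda$, at most one index with a given value of $|j|$ is active. The terms with $|j|\ge m$ thus contribute $O(2^{-m/2})$, uniformly in $\lambda$. So $q$ is continuous and $A$ is compact.

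For $\lambda,\mu\in D$, put $\tau_j=\langle\lambda,v_j\rangle$ and $\tau'_j=\langle\mu,v_j\rangle$. Then
$$\langle\lambda,q(\lambda)-q(\mu)\rangle=\sum_j\varepsilon_j\int_{\tau'_j}^{\tau_j}(\tau_j-t)\,d\phi_j(t). \tag{8}$$
Each oriented integral is nonnegative, and it vanishes exactly when $\psi_j(\lambda)=\psi_j(\mu)$. Hence $q(\lambda)$ is the unique maximizer of $\lambda$ over $A$, and so it is efficient. Conversely, every efficient point has a normal in $D$. Therefore $P(A)=q(D)$, a compact set.

*Infinitely many active indices.* In this case $\lambda$ is the only common point of a sequence of caps whose diameters tend to $0$. Each cap contains extreme points of $D$, so $\lambda\notin\operatorname{int}\Omega^*$. If $\mu\in D$ is normal to $A$ at $q(\lambda)$, then $q(\mu)=q(\lambda)$. By (8) the same indices are active at $\mu$, and so $\mu=\lambda$. By (1), $q(\lambda)\notin GP(A)$.

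*Finitely many active indices.* Let $j$ be the longest index active at $\lambda$, or the empty index if none is active, and put $\theta=\psi_j(\lambda)$. For each $m\ge1$ choose a dyadic $r_m$ of level $m$ with $|r_m-\theta|\le2^{-m}$, and put $j_m=(j,r_m)$. By (6), for $\mu\in H_{j_m}$,
$$q(\mu)-q(\lambda)=\varepsilon_j\big(c_j(r_m)-c_j(\theta)\big)+\sum_i\varepsilon_ic_i(\psi_i(\mu)), \tag{9}$$
where $i$ runs over $j_m$ and its extensions. The first term is $O(2^{-m})$, whereas $\varepsilon_{j_m}=\varepsilon_j2^{-m/2}$. We use (9) twice.

First, let $\mu_m$ be the common point of the caps with indices $(j_m,\frac12,\dots,\frac12)$. Infinitely many indices are active at $\mu_m$, and $q(\mu_m)\to q(\lambda)$ by (9). Thus $P(A)\setminus GP(A)$ is dense in $P(A)$. In particular $A$ has no chart, and Lemma 3.1 (ii) gives (ii). Lemma 3.3 gives (iii).

Second, choose $\mu_m\in D$ with $\psi_{j_m}(\mu_m)=1$. By (6), no proper extension of $j_m$ is active at $\mu_m$. Hence
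$$\frac{q(\mu_m)-q(\lambda)}{\varepsilon_{j_m}}=w_{j_m}+O(2^{-m/2}).$$
By (7), this sequence has a cluster point $d\ne0$, and $\langle\nu,d\rangle\le0$ for all $\nu\in D$. So $d\in T_{P(A)}(q(\lambda))\cap(-\Omega)$. This direction is dominated by $0\in T_A(q(\lambda))$ and is not a tradeoff direction.

Every properly efficient point falls under the case of finitely many active indices, so (i) holds at such points. At the other efficient points $PT_A(y)$ is empty while $0\in T_{P(A)}(y)$. □

The two theorems combine into the following characterization.

**Corollary 3.1** *For a closed convex pointed cone $\Omega$ in a finite-dimensional space $Y$, the following are equivalent.*

*(i) $\Omega$ is of countable type.*

*(ii) For every closed convex set $A$, the regular points are open and dense in $P(A)$.*

*(iii) Every nonempty compact convex set $A$ has at least one efficient point $y$ with $T_{P(A)}(y)=PT_A(y)$.*

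*(iv) For every nonempty compact convex set $A$, the set $GP(A)$ is not meagre in $P(A)$.*

*(v) For every nonempty compact convex set $A$, some nonempty open subset of $P(A)$ is a topological manifold.*

*If $\Omega$ is semialgebraic, these conditions hold exactly when $\Omega$ is polyhedral.*

**Proof.** Theorem 3.1 gives (i) ⇒ (ii). By Definition 2.1 and Lemma 2.1 (ii), condition (ii) implies (iii), (iv) and (v). By Theorem 3.2, each of these implies (i). The last assertion is Example 2.2 (a), (b). □

## References

[1] Arrow K.J., Barankin E.W., Blackwell D., Admissible points of convex sets, in: Contributions to the Theory of Games II, Princeton University Press 1953, 87–91

[2] Bednarczuk E.M., Proper efficiency via tradeoff directions. Convex case, Research Report RB/48/2002, Systems Research Institute, Polish Academy of Sciences, Warsaw 2002

[3] Fort M.K., Points of continuity of semi-continuous functions, Publ. Math. Debrecen, 2(1951), 100–102

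[4] Hamada N., Hayano K., Ichiki S., Kabata Y., Teramoto H., Topology of Pareto sets of strongly convex problems, arXiv:1904.03615

[5] Hartley R., On cone-efficiency, cone-convexity and cone-compactness, SIAM J. Appl. Math., 34(1978), 211–222

[6] Henig M.I., Buchanan J.T., Tradeoff directions in multiobjective optimization problems, Math. Programming, 78(1997), 357–374

[7] Lovison A., Pecci F., Hierarchical stratification of Pareto sets, arXiv:1407.1755

[8] Miettinen K., Mäkelä M.M., On generalized trade-off directions in nonconvex multiobjective optimization, Math. Programming, 92(2002), 141–151

[9] Oxtoby J.C., Measure and Category, Springer 1980

[10] Peleg B., Topological properties of the efficient point set, Proc. Amer. Math. Soc., 35(1972), 531–536

[11] Rockafellar R.T., Convex Analysis, Princeton University Press 1970

[12] Tanino T., Stability and sensitivity analysis in convex vector optimization, SIAM J. Control Optim., 26(1988), 521–536
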